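# RATES OF STRONG UNIFORM CONVERGENCE FOR SUB-POISSON SAMPLES

Claude

*Autonomous unpublished manuscript*

JANUARY 2027

Key words and phrases: empirical process, exponential bounds, capacity, dependent samples, determinantal processes, comparison theorem, chaining.

AMS 2020 subject classification: Primary 60F15; Secondary 60E15, 60G55

## ABSTRACT

Pollard (1982) obtained almost-sure rates for the weighted maximum deviation of an empirical measure over countable, uniformly bounded classes of polynomial capacity. His observations were independent. This paper replaces independence by two exponential moment inequalities, each involving one function at a time. They hold, for instance, for determinantal samples with a projection kernel and for log-concave sampling designs. Under these inequalities the expected maximum deviation over any countable class of bounded functions is at most a constant multiple of its value for independent observations.

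Under the stronger inequality $\mathbb P\prod g(\xi_i)\le (Pg)^n$, for all bounded $g\ge0$, the rate for classes of polynomial capacity has an explicit leading constant. That constant cannot be lowered when the capacity exponent is an even integer and the smallest weight tends to zero. If $Pg$ is replaced by the $L^p(P)$ norm of $g$, for any $p>1$, uniform convergence can fail along a sequence of classes of VC dimension at most two.

## SECTION 1: Introduction

Samples are often dependent by design. A survey statistician draws units with unequal probabilities and without replacement; a numerical analyst chooses points that repel one another. For such a sample $\xi_1,\dots,\xi_n$, with empirical measure $P_n$ and mean measure $P$, it is often easy to show that a single average $P_nf$ obeys the same exponential bounds as under independence. Applications need such bounds for a whole class of functions at once. The usual passage from one function to a class exchanges individual observations with those of a second sample, and dependence forbids the exchange.

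For independent observations, and classes $\mathcal F_n$ of polynomial capacity, Pollard (1982, Theorem 2) proved that

$$\sup_{\mathcal F_n}|P_nf-Pf|/\sigma(f)=o(\alpha_n)\qquad\text{almost surely}$$

whenever $\sigma(f)\ge\max(P|f|,h_n)$, the sequence $\{\alpha_n\}$ decreases, and $\log n=o(nh_n\alpha_n^2)$.

I shall show that two inequalities for single functions can take the place of independence. They also transfer bounds on the expected maximum deviation from independent to dependent samples, for classes of any capacity. A slightly stronger assumption yields a numerical constant in the rate. Three examples will illustrate the scope of the assumptions and the accuracy of that constant.

## SECTION 2: Statement of the results

All functions are measurable, and $\mathbb P$ denotes both probability and expectation. The variables $\eta_1,\eta_2,\dots$ are always independent with distribution $P$, and $P_n'$ is the empirical measure of the first $n$ of them. The constant $K$ may change from line to line.

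**1 Definition:** Call a set of functions $\delta$-separated for a probability measure $Q$ if $Q(f-g)^2>\delta^2$ for each two of its members. The capacity $C(\mathcal F,Q,\delta)$ is the largest size of such a subset of $\mathcal F$.

If a class of sets has VC dimension at most $V$, meaning that it shatters no $V+1$ points, then its capacity is at most $e(V+1)(2e)^V\delta^{-2V}$ for $0<\delta<1$ (Haussler 1995).

**2 Definition:** Let $\xi_1,\dots,\xi_n$ have any joint distribution on $S^n$, let $P$ be a probability measure on $S$, and let $c\ge1$. Call the sample *sub-Poisson* for $P$, with constant $c$, if

$$(3)\qquad \mathbb P\exp[n(P_ng-Pg)]\le\exp(cnPg^2)\qquad\text{whenever }|g|\le1,$$

$$(4)\qquad \mathbb P\prod_{i\le n}(1+g(\xi_i))\le\exp(cnPg)\qquad\text{for all bounded }g\ge0.$$

Say that it satisfies the *product inequality* if

$$(5)\qquad \mathbb P\prod_{i\le n}g(\xi_i)\le(Pg)^n\qquad\text{for all bounded }g\ge0.$$

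Condition (3) is Bernstein's inequality for one function. Condition (4) limits clustering; it holds if the conditional distribution of each $\xi_i$, given its predecessors, is at most $cP$. Independent sampling from $P$ gives equality in (5). Inequality (5) implies (3) and (4) with $c=1$, because $1+y\le e^y$ always, and $e^y\le1+y+y^2$ for $|y|\le1$.

In the main theorem the samples for different $n$ may be related in any way, and $P$ may change with $n$. Write

$$\psi(\alpha)=(1+\alpha)\log(1+\alpha)-\alpha .$$

**6 Theorem:** Let each $\mathcal F_n$ be a countable class of functions with $|f|\le1$, carrying weights $\sigma(f)\ge\max(Pf^2,h_n)$, where $h_n>0$. Let $\{\alpha_n\}$ be a bounded sequence of positive numbers. Set

$$M_n=\sup_{\mathcal F_n}|P_nf-Pf|/\sigma(f),$$

and define $M_n'$ in the same way from $P_n'$. Consider the condition that, for positive constants $A$ and $W$,

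$$(7)\qquad C(\mathcal F_n,Q,\delta)\le A\delta^{-W}\qquad\text{for all }n,\text{ all }Q,\text{ and }0<\delta<1.$$

(i) Suppose the samples are sub-Poisson with a constant not depending on $n$, and $\log n=o(nh_n\alpha_n^2)$. If either (7) holds or $\mathbb PM_n'=o(\alpha_n)$, then $M_n=o(\alpha_n)$ almost surely.

(ii) Suppose the samples satisfy the product inequality, (7) holds, and

$$(8)\qquad \sum_n(1+n\alpha_n^2)^{W/2}\exp[-nh_n\psi(\alpha_n)]<\infty .$$

Then, almost surely, $M_n\le\alpha_n$ for all large $n$.

Part (i) contains Pollard's theorem. To interpret part (ii), suppose $h_n\le1$ and put

$$L_n=\log n+\tfrac12W\log(1/h_n).$$

If $x_n=nh_n\psi(\alpha_n)$ is at least $(1+\varepsilon)L_n$, then for large $n$ the terms of (8) are at most $K(x_n/h_n)^{W/2}e^{-x_n}=O(n^{-1-\varepsilon/2})$. The theorem therefore covers the boundary case in which $nh_n$ is of order $\log n$. When $\log n=o(nh_n)$ it gives

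$$\limsup\,(nh_n/2L_n)^{1/2}M_n\le1\qquad\text{almost surely.}$$

Theorem 6 follows from two inequalities for fixed $n$. All three results are proved in Section 4.

**9 Theorem:** Let $\mathcal F$ be a countable class, with $|f|\le1$, that satisfies the capacity bound in (7). Suppose $\sigma(f)\ge\max(Pf^2,h)$ with $h>0$, and put $w=W+1$. Then

$$(10)\qquad \mathbb P\Big\{\sup_{\mathcal F}|P_nf-Pf|/\sigma(f)>\alpha\Big\}\le AK^w(1+n\alpha^2/w)^{W/2}\exp(-nh\theta)$$

in each of the following cases.

(a) The sample is sub-Poisson with constant $c$, and $0<\alpha\le1$. Here $\theta=\alpha^2/(16c)$ and $K$ depends only on $c$.

(b) The sample satisfies the product inequality, and $0<\alpha\le a$. Here $\theta=\psi(\alpha)$ and $K$ depends only on $a$.

**11 Theorem:** Let the sample be sub-Poisson with constant $c$. For a countable class $\mathcal F$ of bounded functions, put $\Delta=\mathbb P\sup_{\mathcal F}|P_n'f-Pf|$. Then

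$$\mathbb P\sup_{\mathcal F}|P_nf-Pf|\le K\Delta,$$

with $K$ depending only on $c$. If also $|f|\le1$ and $Pf^2\le h$ throughout $\mathcal F$, then for $t>0$,

$$\mathbb P\Big\{\sup_{\mathcal F}|P_nf-Pf|>K\big[\Delta+(ht/n)^{1/2}+t/n\big]\Big\}\le e^{-t}.$$

For independent observations, Pollard's theorem has been refined by Alexander (1987), by Li, Long and Srinivasan (2001), and by Giné and Koltchinskii (2006). The last of these rests on the concentration inequality of Talagrand (1996), to which Bousquet (2002) gave Bennett's form. Talagrand (1994) obtained Hoeffding's exponent, with a polynomial factor, for the unweighted supremum. Portier (2026) has relative deviation bounds with explicit constants for VC-subgraph classes. Case (a) of Theorem 9 extends the Li–Long–Srinivasan bound for VC classes to sub-Poisson samples, and Theorem 11 extends the expectation bounds of Giné and Koltchinskii.

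Among results for dependent samples, the closest to Theorem 11 that I know is Hoeffding's (1963) comparison between sampling with and without replacement. Yu (1994) obtained rates for mixing sequences by reduction to independent blocks. Adams and Nobel (2010) proved uniform convergence, without rates, for a fixed VC class under ergodic sampling. Pemantle and Peres (2014) proved concentration about the mean for strongly Rayleigh measures, which leaves the mean of a supremum to be bounded. Bardenet et al. (2024) gave uniform bounds for determinantal samples over finite-dimensional and Lipschitz-parametrized classes.

Inequality (5) is the dual form of entropic independence, with constant one, in the sense of Anari et al. (2022). It cannot be relaxed to allow any larger constant.

**12 Theorem:** Let $P$ be Lebesgue measure on $[0,1]$, and let $p_n>1$ be arbitrary. There exist samples with $\mathbb PP_n=P$, satisfying (3) with $c=3$ and

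$$\mathbb P\prod_{i\le n}g(\xi_i)\le(Pg^{p_n})^{n/p_n}\qquad\text{for all bounded }g\ge0,$$

and finite classes $\mathcal F_n$ of indicator functions, of VC dimension at most 2, such that $\sup_{\mathcal F_n}|P_nf-Pf|\ge1-2^{-n}$ almost surely.

In particular, (4) cannot be dropped from part (i) of Theorem 6. The construction is in Section 3.

**13 Example:** Let $\varphi_1,\dots,\varphi_n$ be orthonormal in $L^2(\mu)$. Give the sample the joint density $|\det\varphi_j(x_i)|^2/n!$, and let $P$ have density $n^{-1}\sum|\varphi_j|^2$. For $g\ge0$ the matrix $G=[\mu(g\varphi_j\bar\varphi_k)]$ is positive semidefinite. Andréief's identity and the inequality between geometric and arithmetic means give

$$\mathbb P\prod g(\xi_i)=\det G\le(n^{-1}\operatorname{trace}G)^n=(Pg)^n.$$

Suppose the points lie in $\mathbb R^d$ and the Lebesgue density of $P$ is bounded uniformly in $n$. The eigenvalues of an $n\times n$ matrix of independent, standard complex gaussian entries, divided by $n^{1/2}$, form such a sample. Consider the kernels

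$$f_{x,\Sigma}(y)=\exp[-\tfrac12(y-x)'\Sigma^{-1}(y-x)],$$

with $\Sigma$ positive definite, and write $s(\Sigma)$ for the integral of $f_{x,\Sigma}$. This class satisfies (7), by Lemma 13 of Pollard (1982), and continuity reduces suprema to a countable subclass. A constant multiple of $s(\Sigma)$ serves as a weight. If $h_n\le1$ and $\log n=o(nh_n)$, part (ii) of Theorem 6 gives

$$\sup_{x,\ s(\Sigma)\ge h_n}|P_nf_{x,\Sigma}-Pf_{x,\Sigma}|/s(\Sigma)=O\big((\log n/nh_n)^{1/2}\big)\qquad\text{almost surely.}$$

The shape of the kernel may therefore depend on both the location and the data. □

**14 Example:** Draw $n$ distinct units from a finite population, with inclusion probabilities $\pi_s$, and put $P\{s\}=\pi_s/n$. Call the design log-concave if the polynomial $G(g)=\mathbb P\prod g(\xi_i)$ has a concave logarithm on the positive orthant. The tangent plane at $g=1$ then gives $\log G(g)\le n(Pg-1)$. Rescale $g$ so that $Pg=1$ to deduce (5).

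A basis of a matroid, drawn with probability proportional to a product of weights, has this property (Anari, Oveis Gharan and Vinzant 2021). Conditional Poisson sampling and random spanning trees are special cases. Notice that the population size does not appear in (10).

Alternatively, suppose the points are almost surely distinct in $\mathbb R^d$, with $P=\mathbb PP_n$, and that their counts in disjoint sets are negatively associated. Take a simple function $g$ of one sign, and a finite partition on whose cells it is constant. Then $\mathbb P\exp(nP_ng)$ is at most the product of the corresponding expectations for the cells. Refine the partition so that the expected number of cells with two or more points tends to zero. In the limit,

$$\mathbb P\exp(nP_ng)\le\exp[nP(e^g-1)].$$

Uniform approximation extends this to bounded $g$ of one sign, which gives (4). The Cauchy–Schwarz inequality, applied to positive and negative parts, gives (3) with $c=3$. □

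**15 Example:** The leading constant in part (ii) is best possible when $W=2V$ for a positive integer $V$. Suppose $h_n\to0$, the $\alpha_n$ are bounded, and $x_n=nh_n\psi(\alpha_n)$ tends to infinity with $x_n\le(1-\varepsilon)L_n$. I shall arrange that $M_n>\alpha_n$ infinitely often, almost surely.

Sample independently from the uniform distribution on $[0,1]^{\mathbb N}$. For large $n$, use the $n$th coordinate to define $V$ groups of $m=\lfloor1/h_n\rfloor$ cells, all disjoint and of probability $h_n/V$. Let $\mathcal F_n$ consist of the indicators of unions of one cell from each group, with $\sigma(f)=h_n$. The VC dimension is at most $V$, so (7) holds.

Call a cell crowded if its empirical measure exceeds $(1+\alpha_n)h_n/V$. Let $q_k$ be the probability that $k$ specified cells are crowded. Chernoff's bound for their union gives $q_k\le\exp(-kx_n/V)$.

For a lower bound on $q_V$, fix $\gamma>1$. Multiply the probabilities of $V$ cells by $1+\gamma\alpha_n$, and rescale $P$ on their complement. By Tchebychev's inequality, all $V$ cells are now crowded with probability tending to one. The relative entropy of the new law of the sample with respect to the old is at most

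$$nh_n\psi(\gamma\alpha_n)+n(\gamma\alpha_nh_n)^2/(1-h_n)\le(\gamma^2+o(1))x_n .$$

An event with new probability $q'$ and old probability $q$ forces a relative entropy of at least $q'\log(1/q)-\log2$. As $\gamma$ was arbitrary, $q_V=\exp[-x_n-o(x_n)]$.

Let $T$ count the members of $\mathcal F_n$ whose cells are all crowded, and put $y=m\exp(-x_n/V)$. Then

$$\mathbb PT=y^Ve^{-o(x_n)},\qquad \mathbb PT^2\le\sum_{j=0}^V\binom Vjm^{V+j}q_{V+j}\le y^V(1+y)^V .$$

Also $x_n=O(\log n)$ and $y^V\ge2^{-V}n^{\varepsilon-1}$. Hence

$$\mathbb P\{M_n>\alpha_n\}\ge(\mathbb PT)^2/\mathbb PT^2\ge n^{\varepsilon-1-o(1)}.$$

These events are independent for different $n$, so the converse half of the Borel–Cantelli lemma applies. □

## SECTION 3: Combinatorial results

The first tool controls sums of non-negative functions. It was conjectured by Talagrand and proved by Park and Pham (2024).

**16 Theorem (Park and Pham):** There is a universal constant $L$ with the following property. Let $\mathcal G$ be a finite class of non-negative functions on a finite set $X$. Form $X_p$ by retaining each point independently with probability $p\in(0,1)$, and suppose

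$$T_p=\mathbb P\max_{\mathcal G}\sum_{x\in X_p}g(x)>0.$$

Then there is a family $\mathcal D$ of subsets of $X$, with $\sum_{\mathcal D}p^{|D|}\le\frac12$, such that every set $E$ with $\max_{\mathcal G}\sum_{x\in E}g(x)\ge LT_p$ contains a member of $\mathcal D$.

Condition (4) bounds the chance that the sample contains any given set, so the same family $\mathcal D$ serves for dependent samples. Because of a later change of measure, I allow the law of the sample to have total mass less than one.

**17 Lemma:** Let $S$ be finite, with $P\{s\}>0$ for every $s$. Let $\mathbb M$ be a measure on $S^n$ for which

$$(18)\qquad \mathbb M\prod_{i\le n}(1+g(\xi_i))\le\exp(cnPg)\qquad\text{for all bounded }g\ge0.$$

Let $\mathcal G$ be a finite class with $0\le g\le a$, and put $T=\mathbb P\max_{\mathcal G}\sum_{i\le n}g(\eta_i)$. Then

$$\mathbb M\exp\Big[\max_{\mathcal G}\sum_{i\le n}g(\xi_i)\Big]\le2e^{KT},$$

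with $K$ depending only on $a$ and $c$.

**Proof:** The choice $g=0$ shows that $\mathbb M$ has mass at most one, so I may assume $T>0$.

For a large $N$, split each $s$ into $\lceil NP\{s\}\rceil$ copies of equal mass. Each mass lies between $1/(2N)$ and $1/N$. Write $X$ for the set of copies. Assign each $\xi_i$ independently and uniformly to one of its copies. Averaging over the assignment shows that (18) still holds for functions on $X$.

Let $\Xi$ be the set of occupied copies. The measure of the event that two observations share a copy tends to zero as $N\to\infty$, and the integrand is at most $e^{na}$. It therefore suffices to prove the bound, for all large $N$, with sums taken over $\Xi$.

For $U\subseteq X$, apply (18) to $t$ times the indicator of $U$. The product is at least $t^{|U|}$ when $U\subseteq\Xi$. With $t=N/(cn)$ this gives

$$\mathbb M\{U\subseteq\Xi\}\le(ecn/N)^{|U|}.$$

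Set $p=e^{a+1}cn/N$, which is at most $\frac12$ for large $N$. An independent sample from $P$, of Poisson size $\nu$ with mean $4Np$, occupies the copies independently, each with probability at least $1-e^{-2p}\ge p$. Break that sample into $\lceil\nu/n\rceil$ blocks of size at most $n$ to see that

$$T_p\le(1+4e^{a+1}c)\,T.$$

Take $\mathcal D$ from Theorem 16. Choose a maximal collection of disjoint members of $\mathcal D$ inside $\Xi$, and call their union $U$. The set $\Xi\setminus U$ contains no member of $\mathcal D$, so

$$\max_{\mathcal G}\sum_{x\in\Xi}g(x)\le LT_p+a|U|.$$

Sum over all possible disjoint collections, including the empty one:

$$\mathbb Me^{a|U|}\le\prod_{D\in\mathcal D}(1+p^{|D|})\le e^{1/2}.\qquad\square$$

The next lemma breaks a class of polynomial capacity into pieces that are simple on average. The strategy comes from Talagrand (1994); here simplicity has to be measured on a random sample.

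From now on write $\|g\|^2=nPg^2$ and $w=W+1$. Fix a positive integer $J$. For $z=(z_1,\dots,z_{Jn})$ put $|g|_z^2=\sum g(z_i)^2$. For a finite, non-empty class $\mathcal H$, let $N_k(\mathcal H,z)$ be the largest number of its members that are pairwise more than $2^{-k}w^{1/2}$ apart in $|\cdot|_z$. Define

$$\Phi(\mathcal H,z)=\sum_{k\ge0}2^{-wk}N_k(\mathcal H,z),$$

and let $\Phi(\mathcal H)$ be its expectation when the $z_i$ are sampled independently from $P$. This quantity is at least one, is subadditive over unions, and is unchanged when a fixed function is subtracted from every member of $\mathcal H$.

**19 Lemma:** Let $\mathcal F$ be a finite class satisfying the capacity bound in (7), let $\lambda\ne0$, and put

$$B=A(1+n\lambda^2/w)^{W/2}.$$

Then $\lambda\mathcal F$ can be partitioned into classes $\mathcal H_r$, each lying within $\|\cdot\|$-distance $4w^{1/2}$ of one of its own members, such that

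$$\sum_r\Phi(\mathcal H_r)^{1/2}\le2^{1/2}(J+1)^{W/4}B.$$

**Proof:** By monotonicity, $C(\mathcal F,Q,\delta)\le A(1+\delta^{-2})^{W/2}$ for every $\delta>0$. A maximal set of centers in $\lambda\mathcal F$, pairwise more than $w^{1/2}$ apart in $\|\cdot\|$, therefore has at most $B$ members. Form cells by assigning each function to a nearest center.

Choose a cell with the largest $\Phi$ and call it a leader. Merge it with all cells whose centers lie within $3w^{1/2}$ of its own. Remove the merged class and repeat. If the $r$th class $\mathcal H_r$ consists of $m_r$ cells and has leader $\mathcal L_r$, then it has the required radius, and

$$\Phi(\mathcal H_r)\le m_r\Phi(\mathcal L_r),\qquad\sum_rm_r\le B.$$

Functions in different leaders are more than $w^{1/2}$ apart in $\|\cdot\|$. Fix $z$ and $k$, and take from each leader a set attaining $N_k(\mathcal L_r,z)$. Any two functions in the union of these sets satisfy

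$$\|g-g'\|^2+|g-g'|_z^2>4^{-k}w.$$

The left side equals $(J+1)nQ(g-g')^2$, where $Q$ is the probability measure proportional to $nP+\sum\delta_{z_i}$. The capacity bound for this $Q$ gives

$$\sum_rN_k(\mathcal L_r,z)\le2^{Wk}(J+1)^{W/2}B.$$

Thus $\sum_r\Phi(\mathcal L_r)\le2(J+1)^{W/2}B$. Apply the Cauchy–Schwarz inequality to $\sum_r[m_r\Phi(\mathcal L_r)]^{1/2}$. □

The construction for Theorem 12 hides each observation in every pair of later ones. It uses a Hadamard matrix in its familiar role as a two-source extractor (Chor and Goldreich 1988), in the manner of leakage-resilient secret sharing.

**Proof of Theorem 12:** Fix $n$ and put $p=\min(p_n,2)$. Norms $\|\cdot\|_p$ on finite sets refer to the uniform distribution.

Let $H$ be the tensor product of a Hadamard matrix of order $m$, a power of two, with $\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$. Index its rows and columns by strings of signs. All its row and column sums vanish. The form

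$$\beta(g,g')=(2m)^{-2}\sum_{u,v}H(u,v)g(u)g'(v)$$

has norm at most 1 on $L^1\times L^1$ and at most $m^{-1/2}$ on $L^2\times L^2$. By the Riesz–Thorin theorem its norm on $L^p\times L^p$ is at most $m^{-(1-1/p)}$. Choose $m$ to make this less than $p-1$.

For a sign $s$, give $(u,v)$ the density $1+sH(u,v)$ with respect to the uniform distribution. Both marginals are uniform, and $H(u,v)=s$ almost surely. Ricard and Xu (2016) proved that, for $1<p\le2$,

$$\bar g^2+(p-1)\|g-\bar g\|_p^2\le\|g\|_p^2,$$

where $\bar g$ denotes the mean. Together with the Cauchy–Schwarz inequality this gives

$$(20)\qquad \mathbb P\,g(u)g'(v)=\bar g\bar g'+s\beta(g-\bar g,g'-\bar g')\le\|g\|_p\|g'\|_p .$$

Start with independent, uniformly distributed strings $\xi_1,\dots,\xi_n$, of $n$ signs each. They satisfy

$$(21)\qquad \mathbb P\prod g_i(\xi_i)\le\prod\|g_i\|_p\qquad\text{for all }g_i\ge0.$$

Given $i<j<k$ and one sign $s$ of $\xi_i$, generate $(u,v)$ as above, conditionally on all the current strings. Append $u$ to $\xi_j$ and $v$ to $\xi_k$. Each string remains uniformly distributed. Inequality (21) survives: apply (20) conditionally, then apply the old (21) with $\|g_j(\xi_j,\cdot)\|_p$ and $\|g_k(\xi_k,\cdot)\|_p$ as the $j$th and $k$th factors.

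For $i=1,\dots,n-2$ in turn, perform this operation for every sign of $\xi_i$ and every pair $j<k$ beyond $i$. The string $\xi_i$ does not change during or after stage $i$. At the end, $\xi_i$ is a function of $(\xi_j,\xi_k)$ whenever $i<j<k$.

Regard the ranges $X_i$ of the strings as disjoint, and let $P$ be the average of their uniform distributions. The required moment bound follows from (21) and the inequality between geometric and arithmetic means. Applied to $e^g$, it gives (3) with $c=3$, because $e^y\le1+y+1.1y^2$ for $|y|\le2$.

Let $\mathcal F_n$ consist of the indicators of all possible values of the set $\{\xi_1,\dots,\xi_n\}$. Each has $Pf\le2^{-n}$, and one has $P_nf=1$. If three points belong to one of these sets, they lie in ranges $X_i,X_j,X_k$ with $i<j<k$, and every set that contains the last two contains the first. So no three points are shattered.

Finally, represent each point by an interval of $[0,1]$ of the same probability, and place the observations independently and uniformly within their intervals. Jensen's inequality preserves the moment bound. □

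## SECTION 4: Proofs of Theorems 6, 9 and 11

There are five stages: decomposition, comparison, chaining, tilting, and summation. With independent random signs $\epsilon_i$, define

$$\rho_n(\mathcal U)=\mathbb P\max_{\mathcal U}\Big|\sum_{i\le n}\epsilon_iu(\eta_i)\Big|.$$

This quantity involves only independent observations. It is non-decreasing and subadditive in $n$, so $\rho_m\le(1+m/n)\rho_n$.

### DECOMPOSITION

For a class with a norm, and $j=1,2$, define $\gamma_j$ as the infimum of

$$\sup_f\sum_{k\ge0}2^{k/j}\operatorname{diam}A_k(f)$$

over nested partitions with one cell at level zero and at most $2^{2^k}$ cells at level $k$. Here $A_k(f)$ is the cell that contains $f$. The next result is due to Bednorz and Martynek (2022); see also Talagrand (2021, Theorem 6.8.3).

**22 Theorem (Bednorz and Martynek):** There is a universal constant $L$ with the following property. Let $\mathcal F$ be a finite class in $L^2(P)$, with $Pf=0$ for each member, and put $s=\mathbb P\max_{\mathcal F}|\sum_{i\le n}f(\eta_i)|$. Then $\mathcal F\subseteq\mathcal F'+\mathcal F''$, where

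$$\gamma_2(\mathcal F',\|\cdot\|)\le Ls,\qquad\gamma_1(\mathcal F',\|\cdot\|_\infty)\le Ls,\qquad\mathbb P\sup_{\mathcal F''}\sum_{i\le n}|f(\eta_i)|\le Ls.$$

Condition (3) will control $\mathcal F'$, and Lemma 17 will control $\mathcal F''$.

**23 Lemma:** Let $\tilde P\le cP$ be a probability measure, and put $Z(u)=n(P_nu-\tilde Pu)$. Let $\mathbb M$ be a measure on $S^n$ that satisfies (18) and

$$(24)\qquad \mathbb Me^{Z(u)}\le\exp(c\|u\|^2)\qquad\text{whenever }|u|\le1.$$

Then for every finite class $\mathcal U$ with $|u|\le b$,

$$\mathbb M\exp\big[\max_{\mathcal U}Z(u)\big]\le\exp\Big[K_*\big(\rho_n(\mathcal U)+\max_{\mathcal U}\|u\|^2\big)\Big],$$

with $K_*$ depending only on $b$ and $c$.

**Proof:** By uniform approximation I may take the functions to be simple, and hence $S$ to be finite. By (18), $\mathbb M$ has mass at most one and gives no mass to samples that meet a $P$-null set. Discard the null points.

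Put $\Gamma=1+\rho_n(\mathcal U)+\max\|u\|^2$. It is enough to obtain the bound $e^{K\Gamma}$, because the extra 1 can be removed by taking powers.

To see this, regard $\mathbb M^r$ as the law of a sample of size $rn$ on $r$ disjoint copies of $S$. Spread $P$ and $\tilde P$ evenly over the copies; the hypotheses hold with the same $c$. Use the class of functions that agree on each copy with some member of $\mathcal U$. The integral is raised to the power $r$, and $\max\|u\|^2$ is multiplied by $r$. An independent sample of size $rn$ puts an average of $n$ points in each copy, so the new $\rho$ is at most $2r\rho_n(\mathcal U)$. Take $r$th roots and let $r\to\infty$.

Now apply Theorem 22 to the functions $u-Pu$, for which symmetrization gives $s\le2\rho_n(\mathcal U)$. Fix decompositions $u=Pu+u'+u''$. Take common refinements of partitions that nearly attain $\gamma_1$ and $\gamma_2$, and carry them back to $\mathcal U$. This gives nested partitions with at most $2^{2^{k+1}}$ cells at level $k$, and a universal $L_1\ge1$, such that

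$$(25)\qquad \max_{\mathcal U}\sum_{k\ge0}\big[2^{k/2}d_k(u)+2^kd_k^\infty(u)\big]\le L_1\Gamma,\qquad \mathbb P\max_{\mathcal U}\sum_{i\le n}|u''(\eta_i)|\le L_1\Gamma.$$

Here $d_k(u)$ and $d_k^\infty(u)$ are the diameters of $\{v':v\in A_k(u)\}$ in $\|\cdot\|$ and $\|\cdot\|_\infty$.

Choose one representative from each cell, writing $u_k$ for that of $A_k(u)$. Choose $m$ with $16L_1\Gamma\le2^m<32L_1\Gamma$. Since $Z$ vanishes on constants, $\max Z(u)\le Y_0+Y_1+Y_2$, where

$$Y_0=\max Z(u_m),\qquad Y_1=\max Z(u'-u_m'),\qquad Y_2=\max Z(u''-u_m'').$$

By Hölder's inequality it suffices to show $\mathbb Me^{3Y_j}\le e^{K\Gamma}$ for each $j$.

*The representatives.* For $u$ in $\mathcal U$ write $3u=g_1+g_2$, where $g_1$ equals $3u$ on $\{|3u|\le\frac12\}$ and zero elsewhere. Then $|g_2|\le\min(18u^2,3b)$ and

$$3Z(u)\le Z(g_1)+nP_n|g_2|+cnP|g_2|.$$

Use the Cauchy–Schwarz inequality, then (24) for $2g_1$ and (18) for $e^{2|g_2|}-1$. The result is $\mathbb Me^{3Z(u)}\le\exp(K\|u\|^2)$. There are at most $2^{2^{m+1}}\le e^{K\Gamma}$ representatives at level $m$. Summation over them gives the bound for $Y_0$.

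*The links.* For any $g$ and $t>0$,

$$\mathbb M\{Z(g)>2(ct)^{1/2}\|g\|+2t\|g\|_\infty\}\le e^{-t}.$$

For $g\ne0$ this follows from (24) applied to $\theta g$, with $\theta$ the smaller of $(t/c)^{1/2}/\|g\|$ and $1/\|g\|_\infty$.

As $\mathcal U$ is finite, (25) forces $u_k'=u'$ for large $k$. Thus $u'-u_m'$ is the sum over $k\ge m$ of the links $u_{k+1}'-u_k'$. There are at most $2^{2^{k+2}}$ links at level $k$. For $y\ge0$, apply the tail bound to each with $t=2^{k+2}+y$. The exceptional sets have total measure at most

$$e^{-y}\sum_{k\ge0}(2/e)^{2^{k+2}}\le e^{-y}.$$

Outside them, (25) and the choice of $m$ give

$$Y_1\le K\Gamma+2(cy)^{1/2}2^{-m/2}L_1\Gamma+2y\,2^{-m}L_1\Gamma\le K\Gamma+y/4.$$

Integrate the tail to get $\mathbb Me^{3Y_1}\le4e^{3K\Gamma}$.

*The remainders.* The functions $g_u=|u''-u_m''|$ are bounded by $4b+d_m^\infty(u)\le4b+1$. By (25), $\mathbb P\max_u\sum_ig_u(\eta_i)\le2L_1\Gamma$, and hence $n\tilde Pg_u\le2cL_1\Gamma$. Therefore

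$$Y_2\le\max_u\sum_{i\le n}g_u(\xi_i)+2cL_1\Gamma.$$

Apply Lemma 17 to the functions $3g_u$. □

The model for this argument is the comparison of subgaussian with gaussian processes that follows from Talagrand's (1987) majorizing measure theorem. The treatment of the links is his generic chaining.

### COMPARISON

To prove Theorem 11, reduce by monotone convergence to a finite class, and by scaling to $|f|\le1$. For the first assertion take $h=1$. Apply Lemma 23, with $\mathbb M$ the law of the sample and $\tilde P=P$, to

$$\mathcal U=\{\pm\lambda(f-Pf):f\in\mathcal F\},\qquad0<\lambda\le\tfrac12.$$

These functions are centered, so the reverse symmetrization inequality gives $\rho_n(\mathcal U)\le2\lambda n\Delta$. Hence

$$\mathbb P\exp\big[\lambda n\max_{\mathcal F}|P_nf-Pf|\big]\le\exp\big[K_*(2\lambda n\Delta+\lambda^2nh)\big].$$

For the first assertion, use Jensen's inequality, divide by $\lambda n$, and let $\lambda\to0$. For the second, use Markov's inequality with $\lambda=\min\{\frac12,(t/nh)^{1/2}\}$. Theorem 11 is proved.

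### CHAINING

Lemma 23 will be applied to each piece supplied by Lemma 19. To compensate for the factor $K_*$, I need a bound for $\rho_n$ in which $\log\Phi$ has a small coefficient.

**26 Lemma:** For each $b$ and $\varepsilon>0$ there exist $J$ and $K$, depending only on $b$ and $\varepsilon$, such that

$$\rho_n(\mathcal U)\le\varepsilon\log\Phi(\mathcal U)+Kw$$

for every finite class $\mathcal U$ with $|u|\le b$ and $\|u\|^2\le16w$.

**Proof:** Put $\Lambda=w+\log\Phi(\mathcal U)$ and $v=\mathbb P\max|u|_z^2$. By Jensen's inequality, $\mathbb P\log[2\Phi(\mathcal U,z)]\le\Lambda$.

For fixed $z$ choose maximal subsets $\mathcal U_k$ whose members are more than $2^{-k}w^{1/2}$ apart in $|\cdot|_z$. Then $|\mathcal U_k|\le2^{wk}\Phi(\mathcal U,z)$. Link each member of $\mathcal U_{k+1}$ to a nearest member of $\mathcal U_k$. For large $k$, every $u$ agrees on $z$ with a member of $\mathcal U_k$.

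Let $X$ be a random linear functional with $\mathbb P(e^{X(g)}\mid z)\le\exp(\frac12|g|_z^2)$ for all $g$. The conditional expectation of the maximum of $|X|$ over the links at level $k$ is at most

$$2^{-k}\big[2w\log(2^{w(k+1)+1}\Phi(\mathcal U,z))\big]^{1/2}.$$

Sum over $k$ and average over $z$. For a universal $K_0$,

$$(27)\qquad \mathbb P\max_{\mathcal U}|X|\le\mathbb P\max_{\mathcal U_0}|X|+K_0(w\Lambda)^{1/2}.$$

First take $X(g)=\sum_{i\le Jn}\epsilon_ig(z_i)$. Inequality (27) gives $\rho_{Jn}(\mathcal U)\le(2v\Lambda)^{1/2}+K_0\Lambda$. Symmetrization and contraction give $v\le16Jw+8b\rho_{Jn}(\mathcal U)$ (Talagrand 1994, Corollary 3.4). Together these imply

$$v\le32Jw+K_1\Lambda,$$

with $K_1$ depending only on $b$.

Next arrange $z$ in $n$ rows of length $J$. Select a point $z_{i,\tau(i)}$ uniformly and independently from each row, and take $X(g)=\sum_{i\le n}\epsilon_ig(z_{i,\tau(i)})$. The left side of (27) is now $\rho_n(\mathcal U)$, and

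$$\mathbb P(e^{X(g)}\mid z)=\prod_{i\le n}J^{-1}\sum_{j\le J}\cosh g(z_{ij}).$$

This is at most $\exp(\frac12|g|_z^2)$, as required. For $g=\pm su$, with $s>0$ and $|u|\le b$, it is also at most $\exp[s^2e^{sb}|u|_z^2/(2J)]$. Use the second estimate for the maximum over $\mathcal U_0$:

$$\rho_n(\mathcal U)\le\Lambda/s+se^{sb}\big[16w+K_1\Lambda/(2J)\big]+K_0(w\Lambda)^{1/2}.$$

Take $s=3/\varepsilon$, and then $J$ so large that $se^{sb}K_1/(2J)\le\varepsilon/3$. The last term is at most $\varepsilon\Lambda/3+Kw$. □

The use of an auxiliary sample much larger than the original goes back to Devroye (1982). The inequality for $v$ does the work of the recursion in Pollard's proof.

### TILTING

For Theorem 9 it again suffices to treat a finite class. Let $\mathcal H$ be a subclass of $\lambda\mathcal F$, or of $-\lambda\mathcal F$, lying within $4w^{1/2}$ of one of its members $g_0$. Put $\mathcal U=\mathcal H-g_0$. In each case I shall choose $\lambda\in(0,\alpha]$ and a functional $\ell$ for which

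$$(28)\qquad \mathbb P\max_{\mathcal H}e^{\ell(g)}\le\exp[K_*\rho_n(\mathcal U)+Kw],$$

$$(29)\qquad \pm(P_nf-Pf)>\alpha\sigma(f)\quad\text{implies}\quad\ell(\pm\lambda f)\ge nh\theta.$$

The constants will depend only on $c$ in case (a), and only on $a$ in case (b).

*Case (a).* Take $\lambda=\alpha/(8c)$, $Z(g)=n(P_ng-Pg)$, and

$$\ell(g)=Z(g)-4c\|g\|^2.$$

Then (29) holds because $\lambda\alpha-4c\lambda^2=\alpha^2/(16c)$. For $g$ in $\mathcal H$ one has $\|g_0\|^2\le2\|g\|^2+32w$, so

$$\ell(g)\le\big[Z(g_0)-2c\|g_0\|^2\big]+Z(g-g_0)+64cw.$$

Apply the Cauchy–Schwarz inequality. By (3) for $2g_0$, the bracketed term contributes a factor of at most one. Lemma 23 for the class $2\mathcal U$ bounds the other factor, giving (28).

*Case (b).* Take $\lambda=\log(1+\alpha)$ and

$$\ell(g)=nP_ng-n\log Pe^g.$$

For $|f|\le1$,

$$\log Pe^{\pm\lambda f}\le\pm\lambda Pf+(e^\lambda-1-\lambda)Pf^2.$$

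Since $\lambda\alpha-(e^\lambda-1-\lambda)=\psi(\alpha)$, assertion (29) follows.

Let $\mathbb M$ have density $e^{\ell(g_0)}$ with respect to the law of the sample, and let $\tilde P$ have density $e^{g_0}/Pe^{g_0}$ with respect to $P$. Applied to $ge^{g_0}$, the product inequality becomes

$$\mathbb M\prod g(\xi_i)\le(\tilde Pg)^n\qquad\text{for all bounded }g\ge0.$$

Because $\tilde P\le e^{2a}P$, conditions (18) and (24) hold with $c=e^{2a}$. For $u=g-g_0$, Jensen's inequality gives

$$\ell(g)-\ell(g_0)=nP_nu-n\log\tilde Pe^u\le n(P_nu-\tilde Pu).$$

Lemma 23, with $b=2a$, now yields (28). The product inequality survives the change of measure unaltered, which is why nothing is lost from the exponent.

### SUMMATION

Take $\varepsilon=1/(2K_*)$ in Lemma 26, and use the resulting $J$ in Lemma 19. By (28), each piece $\mathcal H_r$ contributes at most $K^w\Phi(\mathcal H_r)^{1/2}$. Hence, for either sign,

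$$\mathbb P\max_{\mathcal F}e^{\ell(\pm\lambda f)}\le AK^w(1+n\alpha^2/w)^{W/2}.$$

Markov's inequality and (29) give (10). Theorem 9 is proved.

Part (ii) of Theorem 6 follows from case (b) and the Borel–Cantelli lemma. For part (i) under condition (7), apply case (a) with $\alpha=\varepsilon\alpha_n$, for any sufficiently small $\varepsilon>0$. The bound (10) then decreases faster than every power of $n$.

For part (i) under the condition $\mathbb PM_n'=o(\alpha_n)$, apply Theorem 11 to the functions $h_nf/\sigma(f)$. They are bounded by one and have second moments at most $h_n$. With $t=2\log n$ it follows that, almost surely for all large $n$,

$$M_n\le K\Big[\mathbb PM_n'+\Big(\frac{\log n}{nh_n}\Big)^{1/2}+\frac{\log n}{nh_n}\Big]=o(\alpha_n).$$

This completes the proof of Theorem 6.

Several questions remain. Example 15 settles only the leading constant, and only for even $W$; I do not know whether (8) is the exact test for samples that satisfy the product inequality. Theorem 12 shows that some condition beyond (3) is needed, but it does not identify the weakest one. Finally, Theorem 11 rests on two deep results and has no explicit constant, although the constant for simple random sampling without replacement is one. Is there a direct coupling with an independent sample that would give a small constant whenever (5) holds?
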